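# Reusing Sketches in Strong Constraint 4D-Var: Work–Depth Lower Bounds and a Shifted Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subrahmanya, Rao and Saibaba precondition the Gauss–Newton systems of 4D-Var with a low-rank sketch that is built from parallel model runs and reused over several iterations. We ask how many sequential runs this, or any other method, can save. We consider $T$ linear systems with arbitrary right-hand sides, whose Jacobians have singular values at most $\sigma_1\ge\sigma_2\ge\cdots$ and change by at most $\delta$ per step in spectral norm. Let $S(W)=\min_{1\le P\le T}\max\{\sigma_{PW+1},(P-1)\delta\}$. We prove that a randomized solver averaging $W$ runs per system needs, in the worst case, an average of at least $c\,S(256W)\log(1/\varepsilon)-1$ sequential batches of runs to reach relative energy error $\varepsilon\le10^{-4}$. For summable power-law and for exponential eigenvalue decay, a reused sketch with one scalar shift is optimal in both runs and batches, up to factors depending on the decay rate. We also determine the worst-case number of conjugate gradient iterations without the shift, over all choices of sketch times and sizes, when $S$ is large, $\varepsilon$ is small and the sketches are truncated eigendecompositions. For eigenvalues proportional to $j^{-\alpha}$, $\delta\le1$, and long sequences in high dimension, omitting the shift replaces $S$ by $S^{\min\{2,\,1+\alpha/2\}}$.

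## 1 Introduction

Strong constraint 4D-Var fits the initial state of a dynamical model to observations over a time window. Each Gauss–Newton (GN) step requires a large linear solve, usually by the preconditioned conjugate gradient method (PCG). The cost is dominated by runs of the tangent linear model (TLM) and its adjoint (ADJ), which PCG performs one after another.

Subrahmanya et al. (2024) move most of these runs into a parallel offline phase that sketches the Hessian. Their recommended method, SketchPrecA, keeps a sketch for several GN steps. In their barotropic vorticity experiment with randomized SVD, it lowers the offline runs from 19200 to 4096 and raises the online runs from 1020 to 1950. Their theorems concern a fresh sketch at a single step, so they do not say whether this exchange is a good one. We find the best possible exchange in the worst case.

**Contributions.** We call the average number of runs per GN step the *work*, and the average number of sequential online batches the *depth*.

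1. **Lower bound.** For every bound on the singular values, every drift rate and every number of GN steps, we bound the depth from below in terms of the work (Theorem 1, $\varepsilon\le10^{-4}$). The bound covers all randomized solvers that access the model through TLM and ADJ runs, including block Krylov, recycling and limited memory methods.
2. **Matching algorithm.** We replace the preconditioner $I+\widehat H$ by $(1+s^2)I+\widehat H$, where $s$ bounds the error of the outdated sketch. For the moderately and severely ill-posed spectra of Subrahmanya et al., this is optimal in work and depth simultaneously, up to factors depending on the decay rate (Theorem 2 and Corollary 1).
3. **Cost of unshifted reuse.** For large $S$, small $\varepsilon$, and sketches idealized as truncated eigendecompositions, we give matching bounds on the iteration count of SketchPrecA (Theorem 3). The lower bound counts actual PCG iterations and holds even if sketch times and sizes are chosen in hindsight. The count can be of order $S^2\log(1/\varepsilon)$ where $S\log(1/\varepsilon)$ suffices.

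**Literature review.** Carrying a preconditioner between GN steps is standard in data assimilation (Tshimanga et al. 2008). Frangella et al. (2023) analyze a fresh Nyström preconditioner.

For a single system, lower bounds on the total number of matrix–vector products are due to Nemirovski and Yudin (1983) for deterministic methods, and to Braverman et al. (2020), Dereziński et al. (2026) and Chen et al. (2026) for randomized methods. The closest is the $\Omega(r+\kappa_r\log(1/\varepsilon))$ bound of Dereziński et al., where $\kappa_r$ is the condition number after removing $r$ singular values. It does not say how many of the products must be sequential. Its second term comes from a reduction to block Krylov methods, which needs the dimension to be a power of the number of products. We need a bound that survives after a fixed fraction of the hard matrix has been read. For slowly changing matrices, tight query bounds are known for trace estimation (Dharangutte and Musco 2021; Woodruff et al. 2022). We know of no published bound that couples work and depth for such sequences of linear systems.

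Our hard matrix is a random analogue of the tridiagonal example of Nesterov (2004). Conditioning on the unseen part of a Haar matrix follows Dereziński et al. (2026), who use it for transpose-free solvers.

The shift is a form of Levenberg–Marquardt damping, applied only in the preconditioner. Doikov et al. (2023) increase the regularization when a Hessian is reused, and Diouane et al. (2024) tune the scaling of a spectral preconditioner. Donoho and Ghorbani (2018) find a shrinkage of the same form to be optimal for covariance estimation under condition number loss.

## 2 Background

### 2.1 The Gauss–Newton systems

After preconditioning by the prior, GN step $t$ solves
$$
K_tx_t=b_t,\qquad K_t=I+H_t,\qquad H_t=A_t^\top A_t,\qquad t=1,\dots,T.
$$
Here $A_t\in\mathbb R^{m\times n}$, $m\le n$, is the whitened Jacobian of the map from the initial state to the observations. A product with $A_t$ is a TLM run, and a product with $A_t^\top$ is an ADJ run.

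The RandSVD sketch of size $\ell$ draws a Gaussian $\Omega\in\mathbb R^{n\times\ell}$ and computes an orthonormal basis $Q$ of the range of $A_t\Omega$. It returns $\widehat H=B^\top B$, where $B=QQ^\top A_t$. This takes two batches of $\ell$ runs. In exact arithmetic the Nyström sketch returns the same $\widehat H$. SketchPrecA runs PCG with $I+\widehat H$ and recomputes $\widehat H$ when a test fails.

### 2.2 Cost model

Fix $\sigma_1\ge\dots\ge\sigma_m\ge0$ and $\delta>0$, and put $\sigma_j=0$ for $j>m$. A sequence $(A_t,b_t)$ is *admissible* if
$$
\sigma_j(A_t)\le\sigma_j\quad\text{and}\quad\|A_{t+1}-A_t\|_2\le\delta\qquad\text{for all }j,t.
$$
The right-hand sides are arbitrary. If the Jacobian is Lipschitz, one may take $\delta$ to be the Lipschitz constant times the largest GN step.

At step $t$, a *solver* may first make offline runs with $A_t$ and $A_t^\top$, with unlimited adaptivity. It then receives $b_t$ and makes online batches of runs. A batch may mix TLM and ADJ runs and have any positive size, but its inputs are fixed before any of its outputs are seen. Finally, the solver returns $\widehat x_t$. Memory and other computation are free, and arithmetic is exact.

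For every admissible sequence and every $t$, we require
$$
\|\widehat x_t-x_t\|_{K_t}\le\varepsilon\|x_t\|_{K_t}\tag{1}
$$
with probability at least $2/3$, where $\|x\|_K^2=x^\top Kx$. The *work* is the expected total number of runs divided by $T$. The *depth* is the expected total number of online batches divided by $T$. Both are maximized over admissible sequences. Depth never exceeds work.

## 3 Methodology

Define
$$
\gamma_r^2=\frac{\sum_{j>r}\sigma_j^2}{(r+1)\sigma_{r+1}^2},
$$
with $\gamma_r=0$ if $\sigma_{r+1}=0$. For moderately ill-posed spectra, $\sigma_j^2\propto j^{-\alpha}$ with $\alpha>1$, comparison with an integral gives $\gamma_r^2\le\alpha/(\alpha-1)$. For severely ill-posed spectra, $\sigma_j^2\propto e^{-\alpha j}$, we have $\gamma_r^2\le1/(1-e^{-\alpha})$.

> **Algorithm 1 (Shifted reuse).** Input: integers $W\ge2$ and $1\le P\le T$, and the bounds $\sigma_j$ and $\delta$.
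>
> 1. Set $r=PW$ and $s=(6+12\gamma_r)\sigma_{r+1}+(P-1)\delta$.
> 2. At steps $t=1,P+1,2P+1,\dots$, compute a RandSVD sketch $\widehat H$ of size $\min\{2r+1,m\}$.
> 3. At every step, run PCG from zero with $M=(1+s^2)I+\widehat H$.

By the Woodbury identity, $M^{-1}$ costs the same to apply as $(I+\widehat H)^{-1}$. Each PCG iteration takes two runs in two batches.

## 4 Analysis of sketch reuse

We state the results in Section 4.2. Section 4.3 proves the upper bounds, Section 4.4 the general lower bound, and Section 4.5 the lower bound for unshifted reuse.

### 4.1 Setup for the analysis

Throughout, $W$ is a positive integer, $\varepsilon\le10^{-4}$, $L=\log(1/\varepsilon)$, and $c,C$ are absolute positive constants. With $P$ ranging over $1,\dots,T$, define
$$
\begin{aligned}
S(W)&=\min_P\ \max\{\sigma_{PW+1},(P-1)\delta\},\\
\widehat S(W)&=\min_P\ \bigl(1+(P-1)\delta\bigr)\max\{\sigma_{PW+1},(P-1)\delta\}.
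\end{aligned}
$$
A budget of order $W$ buys a sketch of rank $PW$ every $P$ steps. The two terms in the maximum are the truncation error of that sketch and the drift during its lifetime.

Let $\Phi(s)=L/\operatorname{arcsinh}(1/s)$, with $\Phi(0)=0$. This function is increasing and satisfies $\Phi(s)\ge sL$. Also, $\Phi(s)\le2sL$ for $s\ge1$, and $\Phi(as)\le a\Phi(s)$ for $a\ge1$.

We use the classical Chebyshev bounds. If $\mathcal I\subset(0,\infty)$ is an interval whose endpoints have ratio $\kappa$, then
$$
\Bigl(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k\le\min_{\deg p\le k,\ p(0)=1}\ \max_{\mathcal I}|p|\le2\Bigl(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k.\tag{2}
$$
The right side bounds the relative energy error of $k$ PCG iterations at condition number $\kappa$.

### 4.2 Summary of main results

**Theorem 1 (Lower bound).** *Every solver with work at most $W$ has depth*
$$
k\ \ge\ \frac{\Phi(S(256W))}{384}-\frac1{24}.
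$$

*Proof.* See Section 4.4.

For $T=1$, this says that $W$ runs, however they are arranged, leave about $\sigma_{256W+1}L$ sequential batches.

**Theorem 2 (Shifted reuse).** *Let $W\ge2$, let $P$ attain $S(W)$, and put $r=PW$. Algorithm 1 makes at most $10WT$ offline runs. At each step, with probability at least $2/3$, it reaches (1) within $1+(14+24\gamma_r)\,\Phi(S(W))$ iterations.*

*Proof.* See Section 4.3.

**Corollary 1 (Optimality).** *Suppose $\gamma_r\le\gamma$ for all $r$. If some solver has work at most $W$ and depth $k$, then Algorithm 1 with suitable parameters has work at most $C(1+\gamma)W$ and depth at most $C(1+\gamma)(k+1)$.*

*Proof.* Apply Theorem 2 with $256W$, stopping PCG at the stated count. Theorem 1 gives $\Phi(S(256W))\le384(k+1)$, and $k\le W$. ∎

To study SketchPrecA independently of its tests, define a *schedule* as follows. At step 1, and at any later steps it chooses, a schedule picks a size $\ell\ge0$ and replaces $\widehat H$ by a best rank-$\ell$ approximation of the current $H_t$. At every step it runs PCG from zero with $I+\widehat H$ until (1) holds. Its choices may depend on the entire sequence. Its *cost* is the sum of its sketch sizes plus its total number of iterations.

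**Theorem 3 (Unshifted reuse).**

1. *Let $W\ge2$ and $\widehat S(W)\ge1$, let $P$ attain $\widehat S(W)$, and put $r=PW$. The schedule that takes size $r$ every $P$ steps needs at most $C\widehat S(W)L$ iterations per step. With the RandSVD sketches of Algorithm 1, the bound $C(1+\gamma_r)\widehat S(W)L$ holds at each step with probability at least $2/3$.*
2. *Let $n\ge2m$, $\varepsilon\le1/(4m)$ and $\widehat S(800W)\ge1$. There is an admissible sequence on which every schedule of cost at most $WT$ averages at least $c\,\widehat S(800W)L$ iterations per step.*

*Proof.* See Sections 4.3 and 4.5.

### 4.3 Structural analysis

**Lemma 1 (Shift).** *Let $\|A-B\|_2\le s$, $K=I+A^\top A$, $u=\sqrt{1+s^2}$ and $M=u^2I+B^\top B$. Then*
$$
(1-s/u)M\preceq K\preceq(1+s/u)M.
$$
*In particular, the preconditioned condition number is at most $(u+s)^2$.*

*Proof.* For a unit vector $x$, put $a=\|Ax\|$ and $b=\|Bx\|$, so that $|a-b|\le s$. We must show
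$$
|a^2-b^2-s^2|\le(s/u)(u^2+b^2).
$$
The right side is at least $2bs$. We always have $a^2-b^2-s^2\le2bs$. If $b\ge s$, then also $a^2-b^2-s^2\ge-2bs$. If $b<s$, use $a^2\ge0$ and
$$
(s/u)(u^2+b^2)-b^2-s^2=(u-s)(s-b^2/u)\ge0.
$$
Finally, $(u+s)/(u-s)=(u+s)^2$. ∎

*Proof of Theorem 2.* For $r\ge2$ and sketch size $2r+1\le m$, Theorem 10.6 of Halko et al. (2011) gives
$$
\mathbb E\|A-B\|_2\le2\sigma_{r+1}+\frac{e\sqrt{2r+1}}{r+1}\Bigl(\sum_{j>r}\sigma_j^2\Bigr)^{1/2}\le(2+4\gamma_r)\sigma_{r+1}.
$$
A sketch of size $m$ is exact almost surely. By Markov's inequality, each sketch has error at most $\eta=(6+12\gamma_r)\sigma_{r+1}$ with probability at least $2/3$. In that event, throughout its lifetime,
$$
\|A_t-B\|_2\le s\le(7+12\gamma_r)S(W).
$$

By Lemma 1, the convergence factor in (2) is at most
$$
\frac{u+s-1}{u+s+1}=\frac{s}{1+u}=e^{-\operatorname{arcsinh}(1/s)}.
$$
Since $\log(2/\varepsilon)\le2L$, at most $1+2\Phi(s)$ iterations are needed. There are at most $2T/P$ sketches, each costing at most $2(2r+1)\le5PW$ runs. ∎

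*Proof of Theorem 3, Part 1.* Let the sketch be taken at step $t'$, and put $z=(P-1)\delta$ and $M=I+B^\top B$. Its error $\eta$ is at most $\sigma_{r+1}$ for a truncated SVD, and is bounded as above for RandSVD. In both cases $M\preceq K_{t'}$.

The triangle inequality for the vectors $(x,A_tx)$, $(x,A_{t'}x)$ and $(x,Bx)$ gives
$$
K_t\preceq(1+z+\eta)^2M,\qquad M\preceq K_{t'}\preceq(1+z)^2K_t.
$$
Hence $\sqrt\kappa\le(1+z)(1+z+\eta)$. This is at most $4\widehat S(W)$ for a truncated SVD and $(9+12\gamma_r)\widehat S(W)$ for RandSVD. Apply (2). ∎

### 4.4 Analysis in expectation

We first show that reading a fixed fraction of a suitable random matrix, in advance or in parallel, improves the convergence rate by only a constant factor. We work over $\mathbb C$ and return to $\mathbb R$ at the end.

**Lemma 2.** *Let $\omega$ be uniform on the unit sphere of $\mathbb C^N$. Let $E$ satisfy $\|E\|_2\le1$ and $\|E\|_F^2\ge N-a$, where $0\le a<N$ is an integer. Then $\mathbb E\log\|E\omega\|^2\ge-a/(N-a)$.*

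*Proof.* The expectation is a concave, increasing function of the squared singular values of $E$. These lie in the polytope $\{y\in[0,1]^N:\sum_i y_i\ge N-a\}$, whose vertices have entries 0 and 1. The minimum is therefore attained by a projector of rank $N-a$. For $a\ge1$, the squared norm is then $\mathrm{Beta}(N-a,a)$, whose expected logarithm is $-\sum_{i=N-a}^{N-1}1/i$. ∎

**Lemma 3 (One system).** *Let $g>0$, $\rho=e^{-g}$, $s=\sqrt\rho/(1-\rho)$ and $k'=\lceil1/(4g)\rceil$. Let $U$ be a Haar unitary matrix of order $d$, and let $b$ be an independent uniform unit vector. Put*
$$
A=s(I-U),\qquad K=I+A^*A,\qquad x=K^{-1}b.
$$
*Suppose a randomized algorithm makes adaptive products with $U$ and $U^*$, receives $b$, makes at most $k$ further batches of products, and returns $\widehat x$. If it makes at most $d/4-k'-1$ products in all, then*
$$
\mathbb P\bigl(\|\widehat x-x\|_K\le\varepsilon\|x\|_K\bigr)\le\frac{4g(k+1)+3.5}{2L}.
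$$

*Proof.* Fix the algorithm's random seed and pad it with empty batches to exactly $k$. In Step 4 we append $k'+1$ products, so the total never exceeds $d/4$.

**Step 1: the known part of $U$.** At any time, the answers determine $U$ on the subspace $\mathcal D$ spanned by the inputs to $U$ and the outputs of $U^*$. Put $\mathcal R=U\mathcal D$, $j=\dim\mathcal D\le d/4$ and $N=d-j$. Given the history, the restriction $U:\mathcal D^\perp\to\mathcal R^\perp$ is Haar distributed. This follows by induction from the invariance of Haar measure, since each query is determined by the preceding history.

Write $\Pi_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$. Define
$$
U_0=U\Pi_{\mathcal D},\qquad G=(I-\rho U_0)^{-1},\qquad f=\Pi_{\mathcal D^\perp}Gb.
$$
These depend only on the history, and $G$ is the identity on $\mathcal D^\perp$. We will track $\log\|f\|^2$, which is bounded above.

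For $|\zeta|=1$, the substitution
$$
U\mapsto U_0+\zeta(U-U_0)\tag{3}
$$
preserves the conditional law of $U$. Under (3), $(I-\rho U)^{-1}$ becomes a function of $\zeta$ that is analytic near the closed unit disc. The mean value property gives
$$
G=\mathbb E\bigl[(I-\rho U)^{-1}\mid\text{history}\bigr],\qquad\text{and hence}\qquad\mathbb EG=I.\tag{4}
$$
We also use that $\log\|F(\zeta)\|^2$ is subharmonic for analytic vector-valued $F$. Its mean over the unit circle is thus at least its value at 0.

**Step 2: a contraction with small defect.** Let $\Theta:\mathcal R^\perp\to\mathcal D^\perp$ be the restriction of $\Pi_{\mathcal D^\perp}G$. Up to conventions, this is the characteristic function of the partial isometry $U_0$ (Sz.-Nagy and Foias 1970).

For $v\in\mathcal R^\perp$, the sum $Gv=v+\rho U_0Gv$ is orthogonal, so $\|Gv\|^2=\|v\|^2+\rho^2\|\Pi_{\mathcal D}Gv\|^2$. It follows that $\|\Theta v\|\le\|v\|$ and
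$$
\|v\|^2-\rho^2\|\Theta v\|^2=(1-\rho^2)\|Gv\|^2.\tag{5}
$$

Let $\Delta=N-\|\Theta\|_F^2$. The map $\Theta$ is the identity on $\mathcal R^\perp\cap\mathcal D^\perp$, which has dimension at least $N-j$. Hence $0\le\Delta\le j$. Moreover,
$$
G\Pi_{\mathcal R^\perp}G^*\preceq G(I-\rho^2U_0U_0^*)G^*=G+G^*-I.
$$
Summing (5) over an orthonormal basis of $\mathcal R^\perp$ therefore gives
$$
\rho^2\Delta\le(1-\rho^2)(2\operatorname{Re}\operatorname{tr}G-d-N).
$$
Add $(1-\rho^2)\Delta\le(1-\rho^2)j$, take expectations, and use (4) and $1-\rho^2\le2g$:
$$
\mathbb E\Delta\le2(1-\rho^2)\,\mathbb Ej\le gd.\tag{6}
$$

**Step 3: the effect of a batch.** Process the products with $U$ first and those with $U^*$ second. Either half enlarges $\mathcal D$ by a subspace $\mathcal V\subset\mathcal D^\perp$, of dimension $w$ say. Nothing changes if $w=0$, so assume $w\ge1$.

The substitution (3) leaves $\mathcal V$ unchanged and turns the new vector $f^+$ into
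$$
F(\zeta)=\Pi_{(\mathcal D+\mathcal V)^\perp}\,(I-\rho U_0-\rho\zeta U\Pi_{\mathcal V})^{-1}b.
$$
This function satisfies
$$
F(0)=f-\Pi_{\mathcal V}f,\qquad F'(0)=\rho\,\Pi_{(\mathcal D+\mathcal V)^\perp}\Theta\,U\Pi_{\mathcal V}f.
$$

*Products with $U^*$.* Here $\mathcal V$ is a uniformly random $w$-dimensional subspace of $\mathcal D^\perp$. Subharmonicity and Lemma 2 give
$$
\mathbb E[\log\|f^+\|^2\mid\text{history}]\ge\log\|f\|^2-\frac w{N-w}\ge\log\|f\|^2-\frac{2w}d.\tag{7}
$$

*Products with $U$.* Here the history determines $\mathcal V$, and $F(0)$ may vanish. Let $\Pi$ project onto the orthogonal complement of $\mathcal D+\mathcal V+\operatorname{span}f$. Since $\Pi F(0)=0$, the function
$$
\widetilde F(\zeta)=(I-\Pi)F(\zeta)+\zeta^{-1}\Pi F(\zeta)
$$
is analytic. It has the same norm as $F$ on the unit circle.

Write $U\Pi_{\mathcal V}f=\|\Pi_{\mathcal V}f\|\,\omega$, where $\omega$ is conditionally uniform on the unit sphere of $\mathcal R^\perp$. Then
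$$
\|\widetilde F(0)\|^2=\|f-\Pi_{\mathcal V}f\|^2+\rho^2\|\Pi\Theta\omega\|^2\|\Pi_{\mathcal V}f\|^2\ge\rho^2\|\Pi\Theta\omega\|^2\|f\|^2.
$$
Lemma 2 applies to $\Pi\Theta$ with $a=\lceil\Delta\rceil+w+1\le\Delta+3w$. Also, $N-a\ge d-2(j+w)\ge d/2$. Subharmonicity now gives
$$
\mathbb E[\log\|f^+\|^2\mid\text{history}]\ge\log\|f\|^2-2g-\frac{2\Delta+6w}d.\tag{8}
$$

Let $f_i$ denote $f$ after batch $i$. When $b$ arrives, it is independent of $\Pi_{\mathcal D^\perp}G$, which has at least $N$ singular values that are at least 1. Lemma 2 gives $\mathbb E\log\|f_0\|^2\ge-2\,\mathbb Ej/d$. This initial $j$ and all later increments $w$ sum to at most $d/4$. Combining (6), (7) and (8),
$$
\mathbb E\log\|f_i\|^2\ge-4gi-3/2.\tag{9}
$$
In particular, $f_i\ne0$ almost surely.

**Step 4: from $f$ to the error.** By the choice of $s$,
$$
K=(1-\rho)^{-2}(I-\rho U)(I-\rho U)^*.
$$
Put $y=(I-\rho U)^{-1}b$ and $\widehat y=(1-\rho)^{-2}(I-\rho U^*)\widehat x$. The relative energy error of $\widehat x$ then equals $\|\widehat y-y\|/\|y\|$.

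Append a batch $k+1$ that computes $U\widehat x$ and $U^*\widehat x$. After it, $\widehat y\in\mathcal D$. For $i=k+1,\dots,k+k'$, let $v_i=f_i/\|f_i\|$, and for $i<k+k'$ let batch $i+1$ compute $Uv_i$. The $v_i$ are orthonormal and orthogonal to $\widehat y$, so
$$
Y:=\sum_i|v_i^*y|^2\le\min\{\|\widehat y-y\|^2,\|y\|^2\}.
$$

Apply (3) and subharmonicity to $v_i^*y$, given the history after batch $i$. The value at $\zeta=0$ is $v_i^*Gb=\|f_i\|$, so $\mathbb E\log|v_i^*y|^2\ge\mathbb E\log\|f_i\|^2$. The arithmetic–geometric mean inequality and (9) give
$$
\mathbb E\log Y\ge\log k'-4g(k+k')-3/2.
$$

Expanding $y$ in powers of $U$ gives $\mathbb E\|y\|^2=1/(1-\rho^2)$. We also have $4gk'\le1+4g$ and
$$
k'(1-\rho^2)\ge1-\rho^{2k'}\ge1-e^{-1/2}>e^{-1}.
$$
By Jensen's inequality,
$$
\mathbb E\log(\|y\|^2/Y)\le4g(k+1)+3.5.
$$
The logarithm is nonnegative, and it is at least $2L$ whenever the algorithm succeeds. Markov's inequality completes the proof. ∎

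*Proof of Theorem 1.* Write $S=S(256W)$ and assume $S>0$, since otherwise there is nothing to prove. Let $P$ be the largest integer in $[1,T]$ with $(P-1)\delta<S$. Then $\sigma_{256PW+1}\ge S$, and either $P=T$ or $P\delta\ge S$.

Put
$$
d=128PW,\qquad g=\frac L{8(24k+1)}.
$$
Then $2d<m$. Define $s$ and $k'$ as in Lemma 3, so that $2s=1/\sinh(g/2)$. It suffices to prove $2s>S$, because this rearranges to $24k+1>\Phi(S)/16$. Suppose instead that $2s\le S$.

*The sequence.* Let $U_1,U_2,\dots$ be independent Haar unitaries of order $d$. Divide the steps into blocks of length $P$, truncated at $T$. The blocks alternate between *holding* and *moving*, starting with holding.

- In the $i$th holding block, $A_t=s(I-U_i)$.
- In the next block, $A_t$ moves to $s(I-U_{i+1})$ in $P$ equal increments.

Identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that adjoints become transposes. Let the $b_t$ be independent uniform unit vectors in this space, and pad matrices and vectors with zeros.

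Each $A_t$ has rank at most $2d$ and norm at most $2s\le\sigma_{2d}$. Moving blocks occur only if $P<T$, and then each increment has norm at most $2s/P\le\delta$. The sequence is therefore always admissible.

*The reduction.* At least $T/2$ steps are holding steps. Choose one of them uniformly, say $t$, in holding block $i$. The expected number of online batches at step $t$ is at most $2k$.

Up to step $t$, the only runs involving $U_i$ lie in holding block $i$ or in the moving block before it. Each run is charged in this way to at most $P$ holding steps. The expected number of such runs is thus at most $2PW$.

By Markov's inequality, with probability at least $\frac23-\frac1{12}-\frac1{12}=\frac12$, the solver satisfies (1) at step $t$ using at most $24k$ online batches and at most $24PW$ such runs.

Now build an algorithm for Lemma 3. It draws $t$, takes $U_i=U$ and $b_t=b$, draws all other data itself, and simulates the solver. Each run involving $U_i$ costs one product. It stops before exceeding either budget. It discards the padded coordinates of the output, which cannot increase the error.

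Since $k\le W$ and $L>9$, we have $k'\le6W$, so $24PW+k'+1\le d/4$. Lemma 3 bounds the success probability by $\frac14+\frac{3.5}{2L}<\frac12$. This is a contradiction. ∎

### 4.5 A hard sequence for unshifted reuse

In the example below, truncation leaves preconditioned eigenvalues above 1. A slow rotation of the leading singular vectors creates eigenvalues on both sides of 1. Together they fill an interval densely enough that PCG gains little over the Chebyshev rate.

*Proof of Theorem 3, Part 2.* Put $h=400W$ and $\widehat S=\widehat S(2h)$. Let $\beta_i=\frac12(1+1/i)\sigma_{ih}$. These numbers decrease strictly while they are positive. Taking $P=1$ in the definition of $\widehat S$ shows that
$$
\lambda:=\beta_1\ge\widehat S\ge1,\qquad\beta_2\ge\widehat S/2.
$$

**Step 1: the sequence.** Let
$$
J=\lceil\lambda/(2\delta)\rceil,\qquad z_t=\operatorname{dist}(t,2J\mathbb Z),\qquad\theta_t=z_t/(2J)\in[0,\tfrac12].
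$$
The matrix $A_t$ is block diagonal, padded with zeros. It has one group of $h$ rows for each $i$ with $\beta_i>0$.

- Group 1 contains two copies of each $1\times2$ block $\lambda[\cos(c_j\theta_t),\ \sin(c_j\theta_t)]$, where $c_j=\cos\frac{(2j-1)\pi}{2h}$ and $1\le j\le h/2$.
- Group $i\ge2$ is a constant diagonal matrix. Its squared entries are the zeros of the degree-$h$ Chebyshev polynomial for the interval $[\beta_{i+1}^2,\beta_i^2]$.

This uses at most $m$ rows and $2m$ columns. The singular values of group $i$ are at most $\sigma_{ih}$ and strictly exceed those of later groups. The drift per step is at most $\lambda/(2J)\le\delta$. So the sequence is admissible.

Let $b_t=K_t^{1/2}\xi$. Here $\xi$ equals 1 on each coordinate of the constant groups, and equals $(1,0)$ and $(0,1)$ on the two copies of each rotating block. It vanishes on the padding, so $\|x_t\|_{K_t}^2=\|\xi\|^2\le m$.

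**Step 2: the iterations at one step.** Suppose step $t$ uses a sketch of size $\ell$ taken at step $t'$. Put $P=\max\{1,\lceil\ell/h\rceil\}$ and $\tau=|\theta_t-\theta_{t'}|$. Define
$$
\chi=\frac{\lambda^2\sin\tau}{2\sqrt{1+\lambda^2}}\ \text{ if }\ell\ge h,\qquad\chi=0\ \text{ if }\ell<h,\qquad X=(1+\chi)\max\{\chi,\beta_{P+1}\}.
$$
We claim that if PCG reaches (1) in $q\le h/20$ iterations, then
$$
q\ge XL/4.\tag{10}
$$
We may assume $X>0$.

Let $p$ be the PCG error polynomial, with $\deg p\le q$ and $p(0)=1$. Put $E=K_t^{1/2}(I+\widehat H)^{-1}K_t^{1/2}$, which is block diagonal with respect to the groups. Then
$$
\|p(E)\xi\|^2\le m\varepsilon^2\le\varepsilon/4.\tag{11}
$$

We pass from eigenvalues to intervals as in Ehlich and Zeller (1964). Let $F\ge0$ be a trigonometric polynomial of degree at most $h/5$. Bernstein's inequality gives $|F'|\le(h/5)\max F$. Consequently,
$$
F(\psi)\ge\tfrac12\max F\quad\text{whenever $\psi$ is within $2/h$ of a maximizer.}\tag{12}
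$$

*Constant groups.* The sketch does not touch any group $i>P$. By (11), $p^2\le\varepsilon/4$ at the Chebyshev points of $[1+\beta_{i+1}^2,1+\beta_i^2]$. Apply (12) to $p^2$ in the angle variable of each such interval. If $\beta_{P+1}>0$, we obtain $p^2\le\varepsilon$ on their union $[1,1+\beta_{P+1}^2]$.

*Rotating group.* Suppose $\chi>0$, so the sketch contains all of group 1. On block $j$, the matrices $K_t$ and $I+\widehat H$ have the form $I+\lambda^2vv^\top$, for two unit vectors at angle $c_j\tau$. Computing the determinant and trace shows that this block of $E$ has eigenvalues $\mu$ and $1/\mu$, where
$$
\mu+\frac1\mu=2+4\chi^2\cos^2\psi,\qquad\cos\psi=\frac{\sin(c_j\tau)}{\sin\tau}.
$$

The two copies contribute $F=p(\mu)^2+p(1/\mu)^2$ to (11). This is a polynomial of degree at most $2q$ in $\mu+1/\mu$. It is therefore a trigonometric polynomial of degree at most $4q\le h/5$ in $\psi$, with a maximizer in $[0,\pi/2]$.

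Replace $c_j$ by a continuous variable $c=\cos\phi$. Then $\phi\mapsto\psi$ maps $[0,\pi/2]$ onto itself, and
$$
\frac{d\psi}{d\phi}=\frac{\tau\cos(c\tau)\sqrt{1-c^2}}{\sqrt{\sin(\tau-c\tau)\sin(\tau+c\tau)}}\le\frac1{\sin1}.
$$
Here we used $\tau\le\frac12$ and $\sin y\ge y\sin1$ on $[0,1]$. Every $\psi\in[0,\pi/2]$ is thus within $\pi/(2h\sin1)<2/h$ of the value for some block. By (11) and (12), $p^2\le\varepsilon$ on $[1/\mu_*,\mu_*]$, where
$$
\mu_*=\bigl(\chi+\sqrt{1+\chi^2}\bigr)^2\ge(1+\chi)^2.
$$

*Combining the intervals.* Each interval obtained contains 1. So $p^2\le\varepsilon$ on an interval whose endpoint ratio is at least
$$
(1+\chi)^2\bigl(1+\max\{\chi,\beta_{P+1}\}^2\bigr)\ge1+X^2.
$$
For $\kappa=1+X^2$, the factor in (2) is $e^{-2\operatorname{arcsinh}(1/X)}\ge e^{-2/X}$. Hence $e^{-2q/X}\le\sqrt\varepsilon$, which is (10).

**Step 3: many steps have large $X$.** Call a sketch *cheap* if its size $\ell$ and its lifetime of $\nu$ steps satisfy $\ell\le2W\nu$. The sizes sum to at most $WT$, so cheap sketches serve at least $T/2$ steps. We show that $X\ge\widehat S/576$ on at least a fifth of the lifetime of each cheap sketch.

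If $\ell<h$, then $X=\beta_2\ge\widehat S/2$ throughout. Suppose $\ell\ge h$. Then $\ell\ge Ph/2$, so $\nu\ge100P$, and in particular $P\le T$.

Put $D=\min\{P,J\}$. In any $2D$ consecutive steps, $z_t$ takes each value at most twice. At most $(D+1)/2$ integers lie at distance less than $D/4$ from $z_{t'}$. So at least $D-1$ of these steps have $|z_t-z_{t'}|\ge D/4$. If $D=1$, at least one does, because consecutive values of $z_t$ differ. In either case, these steps make up at least a quarter of the window. They therefore make up at least a fifth of the lifetime.

At such a step, $\lambda\tau\ge\lambda D/(8J)$. If $D<J$, then $J\ge2$ and so $J\le\lambda/\delta$. It follows that $\lambda\tau\ge\min\{P\delta,\lambda\}/8$. Since $\lambda\ge1$ and $\tau\le\frac12$,
$$
\chi\ge\lambda\tau/3\ge\min\{P\delta,\lambda\}/24.
$$
If $P\delta>\lambda$, then $X\ge\lambda/24\ge\widehat S/24$. Otherwise, use $\beta_{P+1}\ge\sigma_{2hP+1}/2$ to get
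$$
X\ge\frac{(1+P\delta)\max\{P\delta,\sigma_{2hP+1}\}}{576}\ge\frac{\widehat S}{576}.
$$

Thus at least $T/10$ steps have $X\ge\widehat S/576$. By the cost bound, at most $T/20$ steps use more than $h/20=20W$ iterations. By (10), at least $T/20$ steps each use at least $\widehat SL/2304$ iterations. ∎

## 5 Application to moderately ill-posed spectra

Let $\sigma_j^2=C_0j^{-\alpha}$ for $j\le m$, with $\alpha>1$. Put
$$
\Lambda=C_0^{1/2}(\delta/W)^{\alpha/2},\qquad z_*=\Lambda^{2/(\alpha+2)}.
$$
Assume that $\delta\le1$, $T\ge z_*/\delta$, $m>800TW$, $n\ge2m$ and $\varepsilon\le1/(4m)$. Assume also that $\Lambda$ exceeds a constant depending on $\alpha$. Below, $\asymp$ hides factors depending only on $\alpha$.

With $z=P\delta$, we have $\sigma_{PW+1}\asymp\Lambda z^{-\alpha/2}$. Replacing $(P-1)\delta$ by $z$ changes $S$ and $\widehat S$ by bounded factors. Balancing the two terms gives $S(W)\asymp z_*$.

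For $\widehat S$, we minimize $(1+z)\max\{z,\Lambda z^{-\alpha/2}\}$. This is at least $\Lambda$ for $z\le1$ and at least $z_*^2$ for $z\ge z_*$. In between, it is of order $\Lambda z^{1-\alpha/2}$, which is monotone. Hence
$$
\widehat S(W)\asymp\min\{\Lambda,z_*^2\}\asymp S(W)^{\min\{2,\,1+\alpha/2\}}.
$$
The same estimates hold with $256W$ or $800W$ in place of $W$. Theorems 1–3 give Table 1.

| Method | Worst-case depth | Drift at which to resketch |
|---|---|---|
| Best possible solver, and Algorithm 1 | $\asymp SL$ | $\asymp S$ |
| Best unshifted schedule, $1<\alpha\le2$ | $\asymp S^{1+\alpha/2}L$ | $\asymp1$ |
| Best unshifted schedule, $\alpha\ge2$ | $\asymp S^2L$ | $\asymp S$ |

*Table 1. Depth at work of order $W$, where $S=S(W)$. Each row assumes that $W$ is at least of the order of the listed depth, which is necessary for that class of methods.*

For $\alpha\le2$, an optimal unshifted schedule resketches as soon as the drift is of order one. The shift makes a larger and less frequent sketch worthwhile. For $\alpha\ge2$, the two methods use sketch sizes and periods of the same order, and the shift alone saves a factor of order $S$.

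## 6 Conclusion and future work

For moderately and severely ill-posed spectra, periodic parallel sketching followed by PCG is optimal in work and depth, up to factors depending on the decay rate, once the reused sketch is shifted. Without the shift, and in the setting of Theorem 3, no choice of reuse test or sketch size avoids the loss described by $\widehat S$.

The lower bounds concern sequences of linear systems with arbitrary right-hand sides. We have not shown that the hard sequences arise as the GN iterates of a single nonlinear cost function. The constants are not optimized, so the bounds describe scaling and do not predict the counts in a particular experiment.

**Future work.** Theorem 3, Part 2 is proved for truncated eigendecompositions. Extending it to Gaussian sketches would require finer control of the preconditioned spectrum. Algorithm 1 takes $\sigma_j$ and $\delta$ as inputs, and a practical version should estimate the shift from runs that PCG already makes.
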